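# The Law of the Iterated Logarithm for Weighted Empirical Distributions at the Best Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** James (1975) showed that, for regular weights, the functional law of the iterated logarithm for weighted empirical distributions is equivalent to an integral condition at the ends of $[0,1]$. We place independent uniform observations on a circle and ask what happens if the origin may be chosen after the whole sequence has been seen. Almost surely there is a set of origins, of Hausdorff dimension one, at which the law holds for every weight $w$ such that $w(t)[t(1-t)]^{1/2}$ is bounded and tends to 0 at both ends. For other weights it holds at no origin.

Let $T_n(s)$ be the supremum norm of the standardized empirical process with origin $s$. For every nondecreasing unbounded $\psi$ we find the dimension of the set of $s$ for which $T_n(s)\le\psi(n)$ eventually. In particular, with $\log_p$ the $p$th iterate of $\log^+$,

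$$\inf_s\limsup_{n\to\infty}\Big[T_n^2(s)-2\log_2n-5\log_3n-2\sum_{p\ge4}\log_pn\Big]=\log\frac{16}{\pi}\quad\text{a.s.}$$

*AMS subject classifications.* Primary 60F15; Secondary 60G17, 28A80.

*Key words and phrases.* Law of the iterated logarithm, weighted empirical distribution, exceptional origin, Hausdorff dimension, random covering.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent and uniformly distributed on the circle $\mathbb T=\mathbb R/\mathbb Z$. To form a distribution function one must cut the circle at some origin $s$. For $0\le t\le1$ and $n\ge3$ put $r(t)=[t(1-t)]^{1/2}$ and

$$S_n(s,t)=\#\{i\le n:X_i\in(s,s+t]\}-nt,$$

$$G_n^s(t)=\frac{S_n(s,t)}{(2n\log\log n)^{1/2}},\qquad T_n(s)=\sup_{0<t<1}\frac{|S_n(s,t)|}{n^{1/2}r(t)}.$$

Let $K$ consist of the absolutely continuous $f$ with $f(0)=f(1)=0$ and $\int_0^1(f')^2\le1$. Say that a weight $w$ *obeys the functional law at $s$* if $\{wG_n^s\}$ is relatively compact in the space of bounded functions on $[0,1]$, with limit set $K_w=\{wf:f\in K\}$.

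For a fixed origin the situation is well understood. Finkelstein (1971) proved the law for $w=1$. James (1975) considered positive weights, bounded on interior intervals, with $t^{1/2}w(t)$ increasing near 0 and $(1-t)^{1/2}w(t)$ decreasing near 1. Such a weight obeys the law a.s. if

$$\int_0^1\frac{w^2(t)}{\log\log(1/r^2(t))}\,dt<\infty,\tag{1.1}$$

and otherwise the sequence is a.s. unbounded. Goodman, Kuelbs and Zinn (1981) and Einmahl and Mason (1988) carried this study further. For the weight $1/r$, Csáki (1975) showed that if $\psi$ is nondecreasing, then $\limsup T_n(0)/\psi(n)$ is a.s. 0 or $\infty$ according as $\sum1/(n\psi^2(n))$ converges or diverges. Thus $T_n^2(0)>\log n$ infinitely often, although $T_n^2(0)/(2\log\log n)\to1$ in probability (Jaeschke (1979)).

In James's converse the damage is done by single observations falling too close to the origin. So we ask: *can the law be saved by cutting the circle somewhere else, and how small can $T_n$ be kept at the best cut?* The origin may depend on the entire sequence, but not on $n$.

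We shall see that at suitable origins (1.1) is replaced by

$$wr\text{ is bounded, and }w(t)r(t)\to0\text{ as }t\to0\text{ or }1,\tag{1.2}$$

with no regularity assumption (Corollary 2). In James's proof, (1.2) appears as a by-product of his hypotheses.

The answer to the second question is less expected. It depends on the average size of

$$J(N)=\frac1{\sqrt{2\pi}}\int_N^{\exp\exp N}\psi^3(x)e^{-\psi^2(x)/2}\,\frac{dx}x,$$

as measured by

$$\kappa(\psi)=\limsup_{M\to\infty}\frac1{\log M}\int_1^MJ(N)\,\frac{dN}N.\tag{1.3}$$

For nondecreasing unbounded $\psi$, our theorem says that the origins at which $T_n(s)\le\psi(n)$ eventually form a set of dimension $1-\kappa$ if $\kappa\le1$, and that there are none if $\kappa>1$. A convergence test has no borderline function, but this criterion has one. It involves all the iterated logarithms at once, and it is determined down to the additive constant $\log(16/\pi)$ (Corollary 1).

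The closest earlier results on exceptional points appear to be of two kinds. The first concerns slow points of a single Brownian path (Kahane (1985), Davis (1983), Perkins (1983); for fractional Brownian motion see Khoshnevisan and Lee (2026)). The second concerns Dvoretzky's problem of covering the circle by independent arcs (Shepp (1972), Kahane (1985)). Formula (1.3) is an analog of the dimension formula for the uncovered set, and we use the first and second moment scheme of Billard and Kahane from that subject. Here, however, all scales and all sample sizes must be controlled together, and the sets removed from the circle are dependent. We treat the dependence by combining Lindeberg's replacement method with the Lovász local lemma. Peres and Schlag (2010) used that lemma to find exceptional points for lacunary sequences.

Section 2 collects notation and tools. Section 3 bounds the dimension from above and below. The theorem and its corollaries are in Section 4.

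## 2. Preliminaries

A *boundary* is a nondecreasing unbounded function $\psi:[1,\infty)\to[0,\infty)$. Set

$$E(\psi)=\{s:T_n(s)\le\psi(n)\text{ for all large }n\}.$$

The function $T_n$ is lower semicontinuous, and is infinite exactly at $X_1,\dots,X_n$. Hence $E(\psi)$ is a countable union of random compact sets, and its Hausdorff dimension is a random variable. We take $\dim\emptyset=0$.

We write $|s-s'|$ for distance on $\mathbb T$ and $|A|$ for Lebesgue measure. Positive constants $C,c$ may change from line to line. Sample size is measured on the scale $m=\log x$, and the letters $t,y,\tau$ are always related by

$$y=\log\frac t{1-t},\qquad\tau=\min(t,1-t)\in[\tfrac12e^{-|y|},e^{-|y|}].$$

Finally, let $\kappa=\kappa(\psi)$ and

$$u(m)=\psi(e^m),\qquad H(u)=\frac{u^3e^{-u^2/2}}{\sqrt{2\pi}},\qquad a_L(m)=(\min(m,L)-\log\log m)^+.$$

**LEMMA 2.1.** *Let $\psi$ be a boundary.*

(i) *For $R>0$, $j\in\{0,1\}$ and any large $k_0$,*

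$$\kappa=\limsup_{L\to\infty}\frac1L\int_e^\infty H(u(m))a_L(m)\,dm=\limsup_{L\to\infty}\frac RL\sum_{k\ge k_0}H(u(kR-jR))\,a_L(kR).$$

(ii) *Replacing $\psi$ by $\min(\psi,(6\log_2x)^{1/2})$ does not change $\kappa$. Nor, when $j=0$, does deleting the terms with $u^2(kR)>6\log(kR)$.*

(iii) *If $\kappa<\infty$, then $H(u(m))\le C/m$, $u^2(m)-2\log m\to\infty$, and $\sum_k(\log k)^{-\alpha}H(u(k-1))<\infty$ for every $\alpha>0$.*

PROOF. The first equality in (i) is Fubini's theorem, with $M=e^L$. Since $a_L(m)\le m$, a bounded range of $m$ contributes $O(1)$. For large $m$ the function $H(u(m))$ is nonincreasing, and $a_L(m')\le(1+\varepsilon)a_{L+1}(m)$ for all $L$ whenever $|m-m'|\le2R$. This compares the sum with the integral in both directions.

Part (ii) holds because $mH((6\log m)^{1/2})$ is integrable at infinity.

For (iii), take $L=m$ and integrate over $[m/2,m]$ only. This gives $m^2H(u(m))\le Cm$, and the first two assertions follow. Also $a_{l+2}(k)\ge1$ when $k$ is large and $\log\log k\le l+1$. So the terms with $l\le\log\log k\le l+1$ contribute at most $C(l+2)e^{-\alpha l}$ to the series. □

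A Kiefer process $W(x,t)$ is a continuous centered Gaussian process with covariance $\min(x,x')(\min(t,t')-tt')$. Komlós, Major and Tusnády (1975) constructed one for which

$$P\Big(\max_{l\le n}\sup_t|S_l(0,t)-W(l,t)|>(C\log n+z)\log n\Big)\le Ce^{-cz}\quad(z>0,\ n\ge2).\tag{2.1}$$

The field $\xi(m,y)=e^{-m/2}W(e^m,t)/r(t)$ is stationary, with covariance $\exp(-\frac12|m-m'|-\frac12|y-y'|)$.

**LEMMA 2.2.**

(i) *For a fixed square $Q$, $P(\sup_Q|\xi|>u)\sim\frac12|Q|H(u)$ as $u\to\infty$.*

(ii) *If $u^{-2}\le\gamma\le1$, then $P(\sup_{[0,1]\times[0,\gamma]}|\xi|>u)\le C\gamma H(u)$.*

(iii) *For $0<h\le1$, the probability that $|\xi(\theta)-\xi(\theta')|>z$ for some $\theta,\theta'\in[0,3]^2$ with $|\theta-\theta'|\le h$ is at most $Ch^{-2}e^{-cz^2/h}$.*

(iv) *Let $0<g<R$ and $Q_{kl}=[kR-R+g,kR]\times[lR+g,lR+R]$ for integers $k,l$. For finitely many events $F_{kl}=\{\sup_{Q_{kl}}|\xi|>u_{kl}\}$,*

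$$P(\text{no }F_{kl}\text{ occurs})\le\exp\Big(-\frac1p\sum P(F_{kl})\Big),\qquad p=\Big(\frac{1+e^{-g/2}}{1-e^{-g/2}}\Big)^2.$$

PROOF. Pickands's theorem for fields (Piterbarg (1996), Theorem 7.1) gives $P(\sup_Q\xi>u)\sim\frac14|Q|H(u)$. Differences of $\xi$ have variance at most 2, so by Borell's inequality the chance of crossing both $u$ and $-u$ is at most $e^{-(1+o(1))u^2}$. This proves (i).

By Lemma 6.1 of the same book, a square of side $u^{-2}$ has crossing probability at most $Cu^{-1}e^{-u^2/2}$. Summing over such squares gives (ii). For (iii), apply the Dudley and Borell inequalities on squares of side $2h$.

For (iv) we use Theorem 1 of Chen, Dafnis and Paouris (2015): if the covariance matrix of jointly Gaussian centered vectors $V_1,\dots,V_n$ is at most $p$ times its block diagonal part, then $E\prod f_i(V_i)\le\prod\|f_i(V_i)\|_p$ for $f_i\ge0$.

For the one-parameter process with covariance $e^{-|m-m'|/2}$, the Markov property shows that the product of the projections onto the linear spans over two intervals at distance $d$ has norm at most $e^{-d/2}$. The linear span of $\xi$ is the tensor square of the span of that process. Thus linear combinations of values of $\xi$ on $Q_{kl}$ and on $Q_{k'l'}$ have correlation at most $e^{-g(|k-k'|+|l-l'|)/2}$ in modulus. These bounds sum to $p$ over $(k',l')$, which verifies the matrix condition. Apply the theorem to indicators depending on finitely many points of each square, and pass to the limit. □

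Let $\chi_{s,t}=(1_{(s,s+t]}-t)/r(t)$, a unit vector in $L^2(\mathbb T)$.

**LEMMA 2.3.** *If $\Delta$ is the distance from $s$ to $\{s',s'+t'\}$, then*

$$1-|\langle\chi_{s,t},\chi_{s',t'}\rangle|\ge\tfrac1{16}\min(1,\Delta/\tau').$$

PROOF. If $\tau>4\tau'$, the two indicators have covariance at most $\tau'(1-\tau)$ in modulus. The inner product is then at most $(\tau'/\tau)^{1/2}\le\frac12$ in modulus.

Suppose $\tau\le4\tau'$. On the two arcs of length $\min(\Delta,\tau)$ adjoining $s$, the function $\chi_{s,t}\pm\chi_{s',t'}$ takes constant values which differ by $1/r(t)\ge\tau^{-1/2}$. Its squared norm is therefore at least $\frac12\min(1,\Delta/\tau)$, for either sign. □

The last lemma is the local lemma, in the conditional form given by Haeupler, Saha and Srinivasan (2011, Theorem 1.1).

**LEMMA 2.4.** *Let finitely many events $F_b$ be determined by the restrictions of a Poisson process to sets $D_b$. Suppose that $0<x_b<1$ and $P(F_b)\le x_b\prod(1-x_{b'})$, the product being over $b'\ne b$ with $D_{b'}\cap D_b\ne\emptyset$. Then $P(\bigcap F_b^c)>0$, and for any event $F$ determined on a set $D$,*

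$$P\Big(F\,\Big|\,\bigcap F_b^c\Big)\le P(F)\prod_{D_b\cap D\ne\emptyset}(1-x_b)^{-1}.$$

## 3. Behavior at a movable origin

We begin with the upper bound. The point is that a single excursion of $\xi$ excludes a whole arc of origins.

**LEMMA 3.1.** *Let $\psi$ be a boundary. Almost surely, $\dim E(\psi)\le1-\kappa$ if $\kappa\le1$, and $E(\psi)=\emptyset$ if $\kappa>1$.*

PROOF. We may assume $\kappa>0$. Fix $0<\beta<\kappa$, and choose $0<\varepsilon<\frac16$ with $(1-6\varepsilon)\kappa>(1+\varepsilon)^2\beta$. Choose $R$ so that $p\le1+\varepsilon$ in Lemma 2.2(iv) when $g=\varepsilon R$.

Define $W(x,A)$ for arcs $A$ by additivity; its law is rotation invariant. Let $E_q$ be the set of $s$ such that

$$|W(x,(s,s+t])|\le\psi(x)x^{1/2}r(t)+\log^3x\quad\text{for all }x\ge q,\ 0<t<1.\tag{3.1}$$

The increments of $W$ over $[n,n+1]$ are a.s. $O(\log n)$, uniformly in $t$. So (2.1) gives $E(\psi)\subset\bigcup_{q=1}^\infty E_q$ a.s. Fix $q$.

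Let $L$ be large, $\rho=e^{-(1+\varepsilon)L}$ and $I=(-\rho,0]$. Computing covariances shows that

$$W^\circ(x,t)=(1-\rho)^{-1/2}\big[W(x,(0,(1-\rho)t])+tW(x,I)\big]$$

is a Kiefer process independent of $\{W(x,A):x>0,\ A\subset I\}$. Form $\xi$ from $W^\circ$.

Put $u_k=u(kR)$, and let $k_0$ be large and independent of $L$. Consider the squares $Q_{kl}$ with $k\ge k_0$ and $u_k^2\le6\log(kR)$ on which

$$|y|\le\min\big((1-\varepsilon)kR,\ L+R-\log\log(kR)\big).\tag{3.2}$$

For each such $k$ there are at least $2(1-2\varepsilon)a_L(kR)/R$ of them. By Lemma 2.2(i), the event $F_{kl}=\{\sup_{Q_{kl}}|\xi|>u_k+\varepsilon/u_k\}$ has probability at least $\frac12(1-\varepsilon)^3e^{-\varepsilon}R^2H(u_k)$.

By Lemma 2.1(i) and (ii), for arbitrarily large $L$ we can therefore select some of these squares so that

$$(1+\varepsilon)^2\beta L\le\sum P(F_{kl})\le(1+\varepsilon)^2\beta L+1.$$

By Lemma 2.2(iv), the probability that no selected event occurs is at most $\rho^\beta$.

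Let $M_k$ be the supremum of $|W(x,A)|$ over $x\le e^{kR}$ and arcs $A\subset I$. The reflection inequality for the Brownian sheet shows that

$$M_k\le e^{\varepsilon L/4}(\rho e^{kR})^{1/2}\tag{3.3}$$

fails with probability at most $C\exp(-ce^{\varepsilon L/2})$. By independence, the probability that some selected $F_{kl}$ occurs while (3.3) fails for that $k$ is at most $CL\exp(-ce^{\varepsilon L/2})\le\rho^\beta$.

Suppose now that $F_{kl}$ occurs, at the point $(\log x,y)$, and that (3.3) holds. From (3.2),

$$\frac{\rho u_k^2}{r^2(t)}\le Ce^{-\varepsilon L},\qquad\frac{\log^3x}{x^{1/2}r(t)}\le\frac{\varepsilon}{2u_k}.$$

For $s\in I$ the arc $A=(s,(1-\rho)t]$ has length $t'$ with $|t'-t|\le\rho$, and

$$W(x,A)=(1-\rho)^{1/2}W^\circ(x,t)+W(x,(s,0])-tW(x,I).$$

Consequently

$$\frac{|W(x,A)|}{x^{1/2}r(t)}\ge u_k+\frac{\varepsilon-Ce^{-\varepsilon L/4}}{u_k},\qquad\frac{\psi(x)x^{1/2}r(t')+\log^3x}{x^{1/2}r(t)}\le u_k+\frac{\varepsilon/2+Ce^{-\varepsilon L}}{u_k}.$$

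For large $L$, then, (3.1) fails at every $s\in I$.

Thus, along a sequence $\rho\to0$, an arc of length $\rho$ meets $E_q$ with probability at most $2\rho^\beta$. Cover $\mathbb T$ by $\lceil1/\rho\rceil$ such arcs. The expected number meeting $E_q$ is at most $4\rho^{\beta-1}$. If $\beta>1$, it follows that $E_q$ is a.s. empty. Otherwise Fatou's lemma gives $\dim E_q\le1-\beta$ a.s. Let $\beta\uparrow\kappa$. □

For the rest of this section $\kappa<1$. By Lemma 2.1(ii) we may assume that $u^2(m)\le6\log m$ for large $m$, since lowering $\psi$ only shrinks $E(\psi)$.

Fix $0<\eta<1-\kappa$. Inside any prescribed arc, take a self-similar Cantor set $\mathcal C$ of dimension $1-\eta$, with natural probability measure $\nu$. Its closed $\rho$-neighborhood $\mathcal C(\rho)$ satisfies

$$|A\cap\mathcal C(\rho)|\le C|A|^{1-\eta}\rho^\eta\quad\text{for arcs }A\text{ with }|A|\ge\rho.\tag{3.4}$$

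We look for origins in $\mathcal C$ only. Observations very near $\mathcal C$ can then be ignored on long arcs, and this makes distant scales exactly independent.

Let $\sigma_1<\sigma_2<\cdots$ be the arrival times of an independent Poisson process of rate one. The points $(\sigma_n,X_n)$ form a Poisson process $\Pi$ on $(0,\infty)\times\mathbb T$. For large integers $k$ set

$$h_k=\lceil(\log k)^{1/2}\rceil,\quad g_k=\lceil4\eta^{-1}\log k\rceil,\quad i_k=k-2g_k,\quad\delta_k=\frac1{\log k},\quad v_k=u(k-1)-3\delta_k.$$

A *cell* is a pair of integers $b=(k,i)$ with $0\le i\le i_k$. It is *ordinary* if $i<i_k$, and then we put

$$Q_b=\{k\le m\le k+1,\ i\le|y|\le i+1\},\qquad\mathcal R_b(s)=\{z:|z-s|\le e^{g_k-i}\}\setminus\mathcal C(e^{-g_k-i}).$$

It is *terminal* if $i=i_k$, and then we put

$$Q_b=\{k\le m\le k+1,\ |y|\ge i_k\},\qquad\mathcal R_b(s)=\{z:|z-s|\le e^{g_k-i}\}.$$

Note that $e^k\tau\ge k^8/2$ on ordinary cells.

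For $k\le m\le k+1$, let $N_{k,m}(A)$ be $\Pi((e^{k-h_k},e^m]\times A)$ minus its mean. For $s\in\mathcal C$ define

$$Y_k(s,m,y)=e^{-m/2}\int_{\mathbb T}\chi_{s,t}\,dN_{k,m},\qquad Z_b(s,m,y)=e^{-m/2}\int_{\mathcal R_b(s)}\chi_{s,t}\,dN_{k,m}.$$

For $Q\subset Q_b$ let $A_b(s,Q)=\{\sup_Q|Z_b(s,\cdot)|>v_k\}$, and write $A_b(s)=A_b(s,Q_b)$. These events are determined by $\Pi$ on

$$D_b(s)=(e^{k-h_k},e^{k+1}]\times\mathcal R_b(s).$$

**LEMMA 3.2.** *For large $k$ there is an event $\Omega_k$, with $P(\Omega_k^c)\le e^{-k}$, on which*

$$|N_{k,m}(\mathbb T)|\le C(ke^k)^{1/2},\qquad|Y_k(s,m,y)-Z_b(s,m,y)|\le C/k$$

*for all cells $b=(k,i)$, all $s\in\mathcal C$ and all $(m,y)\in Q_b$.*

PROOF. Let $\Omega_k$ be the event that

$$|N_{k,m}(F)|\le C\big[(ke^k|F|)^{1/2}+k\big]\tag{3.5}$$

for all $m\in[k,k+1]$ and all sets $F=A\cap\mathcal C(e^{-l})$, where $A$ is an arc or $\mathbb T$ and $l=0,\dots,k$. The value $l=0$ gives the arcs themselves.

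First restrict the ends of $A$ to a grid of mesh about $e^{-k}$, and $e^m$ to a grid of mesh about 1. There are $O(ke^{3k})$ cases, and for suitable $C$ Bernstein's inequality bounds each failure probability by $2e^{-5k}$. Every other count lies between two of these whose means differ by $O(1)$. This gives the bound on $P(\Omega_k^c)$.

Let $A$ be the shorter of $(s,s+t]$ and its complement, and let $\mathcal R=\mathcal R_b(s)$. Then

$$|Y_k-Z_b|=\frac{|N_{k,m}(A\setminus\mathcal R)-\tau N_{k,m}(\mathcal R^c)|}{e^{m/2}r(t)}.$$

For a terminal cell $A\setminus\mathcal R$ is empty. For an ordinary cell it equals $A\cap\mathcal C(e^{-g_k-i})$, which has measure at most $C\tau k^{-4}$ by (3.4). The first term therefore contributes $O(k^{-3/2}+k^{-3})$.

The set $\mathcal R^c$ is a disjoint union of at most two sets covered by (3.5). If $i\le g_k$, then $|\mathcal R^c|\le Ck^{-4}$. If $i>g_k$, then $\tau\le k^{-4}$. In either case the second term contributes $O(k^{-3/2}+ke^{-k/2})$. □

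**LEMMA 3.3.** *The following hold as $k\to\infty$, uniformly in $s\in\mathcal C$ and in $i$. In* (i)–(iii) *the cell $b=(k,i)$ is ordinary.*

(i) $P(A_b(s))\le(1+o(1))H(u(k-1))\le C/k$.

(ii) *If $Q=Q_b\cap\{|y-y_0|<\gamma\}$ and $\delta_k\le\gamma\le\frac12$, then $P(A_b(s,Q))\le C\gamma H(u(k-1))$.*

(iii) *Outside an event of probability $O(k^{-5})$, $|Z_b(s,\theta)-Z_b(s,\theta')|\le3\delta_k$ for all $\theta,\theta'\in Q_b$ with $|\theta-\theta'|\le\delta_k^4$.*

(iv) *If $b$ is terminal, then $P(A_b(s))\le C/\log k$.*

PROOF. Let $b$ be ordinary. Apply (2.1), with $n=\lceil e^{k+2}\rceil$ and $z=k$, to the observations arriving after time $e^{k-h_k}$, measured from $s$. Let $e^{m'}$ be the number of these that have arrived by time $e^m$. On $\Omega_k$ we have $|m'-m|\le2e^{-h_k}$. So, outside probability $Ce^{-ck}$,

$$Y_k(s,m,y)=e^{(m'-m)/2}\xi(m',y)+O(k^{-2})\quad\text{on }Q_b.$$

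By Lemma 2.2(i) and (iii), outside a further event of probability $o(k^{-5})$ we have $|\xi(m,y)|\le\log k$ and $|\xi(m',y)-\xi(m,y)|\le\delta_k/2$ on $Q_b$. With Lemma 3.2 this gives

$$P\big(\sup_{Q_b}|Z_b(s,\cdot)-\xi|>\delta_k\big)\le k^{-5}.$$

Since $\delta_ku(k-1)\to0$ and $H(u(k-1))\ge k^{-3}$, parts (i)–(iii) follow from the corresponding parts of Lemma 2.2 and from Lemma 2.1(iii).

Now let $b$ be terminal. On $\Omega_k$, the event $A_b(s)$ requires

$$|N_{k,m}(A)|>\tfrac12v_k(e^k\tau)^{1/2}\tag{3.6}$$

for some $m$ and some arc $A$ with an end at $s$ and length $\tau\le e^{-i_k}$.

On each side of $s$, $N_{k,m}(A)$ is a two-parameter martingale in $(m,\tau)$. By Cairoli's (1970) inequality, the fourth moment of its supremum over a rectangle is at most $(4/3)^8$ times the fourth moment at the upper corner. Hence (3.6) occurs with $\lambda/2<e^k\tau\le\lambda$ with probability at most $Cv_k^{-4}(1+1/\lambda)$. Summing over $\lambda=2^lv_k^{-2}\le2e^{2g_k}$, $l\ge1$, gives at most $Cv_k^{-4}(g_k+v_k^2)\le C/\log k$.

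If $e^k\tau\le v_k^{-2}$, an empty arc cannot satisfy (3.6). The probability that an observation falls within $e^{-k}v_k^{-2}$ of $s$ by time $e^{k+1}$ is at most $2ev_k^{-2}\le C/\log k$. □

Put $D_b=\bigcup_{s\in\mathcal C}D_b(s)$. Call $b=(k,i)$ and $b'=(k',i')$ *neighbors*, written $b\sim b'$, if $D_b\cap D_{b'}\ne\emptyset$. In that case

$$|k-k'|\le2h_k,\qquad|i-i'|\le3g_k.\tag{3.7}$$

The first inequality comes from the time coordinate, and it implies $|g_k-g_{k'}|\le1$. If $b'$ is ordinary, a common point satisfies $e^{-g_{k'}-i'}<\operatorname{dist}(z,\mathcal C)\le e^{g_k-i}$, so $i-i'\le g_k+g_{k'}$. If $b'$ is terminal, $i-i'\le i_k-i_{k'}\le2h_k+2$. Exchanging $b$ and $b'$ completes (3.7).

A cell therefore has $O(h_kg_k)$ neighbors, of which $O(h_k)$ are terminal. Let $p_b$ be the bound $C/k$ or $C/\log k$ from Lemma 3.3. The sum of $p_{b'}$ over cells within two steps of $b$ is $O(h_kg_k/k+h_k/\log k)$, which tends to 0.

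Let $\Pi'$ be an independent copy of $\Pi$. Given $\varepsilon>0$, use only cells with $k\ge k_0$, where $k_0$ is large. Suppose finitely many events $F_b$ are determined by $(\Pi,\Pi')$ on $D_b$, with $P(F_b)\le2p_b$. Lemma 2.4, with $x_b=4p_b$, gives

$$P\Big(\bigcap F_b^c\Big)>0,\qquad P\Big(F\,\Big|\,\bigcap F_b^c\Big)\le(1+\varepsilon)P(F)\tag{3.8}$$

for every $F$ determined on the union of the sets $D_{b'}$ over the neighbors $b'$ of one cell.

Let $\mathcal E_n$ be the set of $s\in\mathcal C$ for which no $A_b(s)$ with $k_0\le k\le n$ occurs. By (3.8), $P(s\in\mathcal E_n)>0$.

**LEMMA 3.4.** *Let $\beta>\kappa$. There are $k_0$ and $C$ such that, for all $n$ and all distinct $s,s'\in\mathcal C$,*

$$P(s,s'\in\mathcal E_n)\le C|s-s'|^{-\beta}P(s\in\mathcal E_n)P(s'\in\mathcal E_n).$$

PROOF. Take $\varepsilon$ small, and then $k_0$ large. Neither will depend on $s,s',n$. All cells below have $k_0\le k\le n$.

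Write $|s-s'|=e^{-L}$ and $\gamma_k=(\log k)^{\varepsilon-1}$. Call a cell *coarse* if

$$i\le(1+\varepsilon)L-(1-\varepsilon)\log\log k,$$

and *fine* otherwise. A *contact cell* is a fine cell with $i\le L+5g_k$. For a contact cell $\varepsilon L\le6g_k$, so $i\le C\log k$. In particular, contact cells and their neighbors are ordinary.

Let $t_0\in(0,1)$ satisfy $s'+t_0=s$, and let $y_0$ correspond to $t_0$. Then $|y_0|\le L$. The arc from $s'$ to $s$ is shared by the two origins, so we set aside the arcs close to it. Define

$$B_b=\emptyset\quad(b\text{ coarse}),\qquad B_b=A_b\big(s',Q_b\cap\{|y-y_0|\ge\gamma_k\}\big)\quad(b\text{ fine}).$$

For a Borel set $\Sigma\subset(0,\infty)\times\mathbb T$, let $B_b^\Sigma$ be the event $B_b$ evaluated for the Poisson process that equals $\Pi$ on $\Sigma$ and $\Pi'$ elsewhere. We prove three statements.

(i) $P(s'\in\mathcal E_n)\ge ce^{-\beta L}P(\text{no }B_b\text{ occurs})$.

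(ii) If $b=(k,i)$ and $b'=(k',i')$ are ordinary and $k/2\le k'\le2k$, then for every $\Sigma$,

$$P(A_{b'}(s)\cap B_b^\Sigma)\le Ck^{-1}\exp(-c(\log k)^\varepsilon).$$

(iii) $P(s\in\mathcal E_n,\text{ no }B_b\text{ occurs})\le CP(s\in\mathcal E_n)P(\text{no }B_b\text{ occurs})$.

Since $B_b\subset A_b(s')$, statements (i) and (iii) imply the lemma.

PROOF OF (i). Enlarge the events $B_b$ to $A_b(s')$ one at a time. By (3.8), each step multiplies the probability of avoiding all the events by at least $1-(1+\varepsilon)P(A_b(s')\setminus B_b)$. Hence

$$P(s'\in\mathcal E_n)\ge P(\text{no }B_b\text{ occurs})\exp\Big(-(1+2\varepsilon)\sum_bP(A_b(s')\setminus B_b)\Big).$$

Put $L'=1+(1+\varepsilon)L/(1-\varepsilon)$. For each $k$ there are at most $a_{L'}(k)$ coarse ordinary cells. By Lemmas 3.3(i) and 2.1(i), they contribute at most $(1+\varepsilon)(\kappa+\varepsilon)L'+C$ to the sum.

A coarse terminal cell has $k\le4L$. By Lemma 3.3(iv), these cells contribute at most $\varepsilon L+C$.

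A fine cell contributes only if it meets the strip $|y-y_0|<\gamma_k$. It is then a contact cell, and for each $k$ at most two cells meet the strip. By Lemmas 3.3(ii) and 2.1(iii), their total contribution is at most $C\sum_k\gamma_kH(u(k-1))<\infty$. For small $\varepsilon$, these three bounds give (i).

PROOF OF (ii). We may assume that $b$ is fine. Put $v=(2\log k)^{1/2}$. By Lemma 2.1(iii), both $v_k-3\delta_k$ and $v_{k'}-3\delta_{k'}$ exceed $v$. By Lemma 3.3(iii), at a cost $O(k^{-5})$ we may replace each supremum by a maximum over $O((\log k)^8)$ points of its parameter set, and each level by $v$. It is thus enough to prove the stated bound for $P(|Z|>v,|Z'|>v)$, where $Z$ is a single value of $Z_{b'}(s,\cdot)$ and $Z'$ is a single value entering $B_b^\Sigma$.

These variables are compensated Poisson integrals, over $D_{b'}(s)$ and $D_b(s')$ respectively, of unit vectors

$$f=e^{-m/2}1_{(0,e^m]}\otimes\chi_{s,t},\qquad f'=e^{-m'/2}1_{(0,e^{m'}]}\otimes\chi_{s',t'}.$$

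Both functions are bounded by $Ck^{-4}$.

Because $b$ is fine, $|s-s'|\ge\gamma_k\tau'$. Because $|y'-y_0|\ge\gamma_k$ and $dt/dy=r^2(t)$, we have $|t'-t_0|\ge c\gamma_k\tau'$. Also $1-|t'-t_0|\ge\tau'$. So $\Delta\ge c\gamma_k\tau'$ in Lemma 2.3, and $|\langle f,f'\rangle|\le1-c\gamma_k$.

The covariance of $Z$ and $Z'$ is $\int_Fff'$, where $F=D_{b'}(s)\cap D_b(s')\cap\Sigma$. Whatever $F$ is,

$$\pm4\int_Fff'\le\|f\pm f'\|_2^2\le4-c\gamma_k.$$

Therefore $\operatorname{Var}(Z\pm Z')\le4-c\gamma_k$. If both $|Z|$ and $|Z'|$ exceed $v$, then $|Z\pm Z'|>2v$ for one of the signs. Bernstein's inequality for Poisson integrals bounds the probability of this by

$$4\exp\Big(-\frac{2v^2}{4-c\gamma_k+Ck^{-4}v}\Big)\le4k^{-1}\exp(-c(\log k)^\varepsilon).$$

PROOF OF (iii). List the contact cells as $b_1,\dots,b_M$. Set

$$\Sigma_j=\bigcup_{l\le j}D_{b_l}(s'),\qquad q_j=P(s\in\mathcal E_n,\text{ no }B_b^{\Sigma_j}\text{ occurs}).$$

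Then $q_0=P(s\in\mathcal E_n)P(\text{no }B_b\text{ occurs})$.

If $b$ is fine and $D_b(s')$ meets some $D_{b'}(s)$, then (3.7) gives $e^{-L}\le e^{g_k-i}+e^{g_{k'}-i'}\le e^{5g_k-i}$, so $b$ is a contact cell. Outside $\Sigma_M$, therefore, the two families of events use disjoint parts of the Poisson process. Hence $q_M$ is the left side of (iii).

Fix $j$, and take unions over the neighbors $b$ of $b_j$:

$$U=\bigcup A_b(s),\qquad V=\bigcup B_b^{\Sigma_j},\qquad V'=\bigcup B_b^{\Sigma_{j-1}}.$$

Let $\Lambda$ be the event that neither $A_b(s)$ nor $B_b^{\Sigma_j}$ occurs for any $b\not\sim b_j$. It does not involve $\Pi$ or $\Pi'$ on $\Sigma_j\setminus\Sigma_{j-1}$. Exchanging the two processes on that set shows that $P(\Lambda\cap V)=P(\Lambda\cap V')$. By inclusion and exclusion, and then (3.8),

$$q_j-q_{j-1}=P(\Lambda\cap U\cap V)-P(\Lambda\cap U\cap V')\le2P(\Lambda)P(U\cap V).$$

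Again by (3.8), $q_{j-1}\ge P(\Lambda)[1-2P(U\cup V')]\ge\frac12P(\Lambda)$. Thus

$$q_j\le q_{j-1}[1+4P(U\cap V)].$$

For each $k$ there are $O(\log k)$ contact cells, each with $O((\log k)^2)$ neighbors. So (ii) gives

$$\log\frac{q_M}{q_0}\le C\sum_{k\ge k_0}\frac{(\log k)^5}k\exp(-c(\log k)^\varepsilon)<\infty.\qquad\square$$

**LEMMA 3.5.** *If $\psi$ is a boundary with $\kappa<1$, and $I$ is an arc of positive length, then $\dim(E(\psi)\cap I)\ge1-\kappa$ a.s.*

PROOF. Take $\mathcal C\subset I$, and choose $\alpha>0$ and $\beta>\kappa$ with $\alpha+\beta<1-\eta$. Define

$$\mu_n(ds)=\frac{1_{\mathcal E_n}(s)}{P(s\in\mathcal E_n)}\,\nu(ds).$$

The total mass of $\mu_n$ has mean 1. By Lemma 3.4, its $\alpha$-energy has mean at most

$$C\iint|s-s'|^{-\alpha-\beta}\nu(ds)\nu(ds')<\infty.$$

This also bounds the second moment of the mass.

By the Paley–Zygmund and Markov inequalities, with probability bounded away from 0 the mass is at least $\frac12$ and the energy is at most a fixed constant. With positive probability this happens for infinitely many $n$. A weak limit point is then a nonzero measure of finite $\alpha$-energy on $\bigcap_n\overline{\mathcal E_n}$, so that set has dimension at least $\alpha$.

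We claim that a.s. every $s\in\bigcap_n\overline{\mathcal E_n}$ other than $X_1,X_2,\dots$ lies in $E(\psi)$. Almost surely $\Omega_k$ holds for all large $k$. For such $k$ and for $s\in\mathcal E_k$,

$$|Y_k(s,m,y)|\le v_k+\delta_k\qquad(k\le m\le k+1,\ y\in\mathbb R).$$

The bound extends to limit points $s$ which are not observations, as one sees by holding the other end of the arc fixed.

For such an $s$ let $M(m)=\sup_t|S_n(s,t)|/r(t)$, where $n$ is the number of arrivals by time $e^m$. This is finite, and for large $k$

$$M(m)\le M(k-h_k)+e^{m/2}(v_k+\delta_k)\qquad(k\le m\le k+1).$$

Iterating with $m=k$ gives $M(k)=O(e^{k/2}(\log k)^{1/2})$. Substitute this back and use $e^{-h_k/2}(\log k)^{1/2}=o(\delta_k)$. We obtain, for large $k$,

$$M(m)\le e^{m/2}(u(k-1)-\delta_k).$$

Now take $m=\log\sigma_n$ and $k=\lfloor m\rfloor$. Since $\sigma_n/n=1+O(n^{-1/3})$ a.s., it follows that $T_n(s)\le u(k-1)\le\psi(n)$ eventually. This proves the claim.

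Thus $\dim(E(\psi)\cap I)\ge\alpha$ with positive probability. The set $E(\psi)$ is unchanged by finite permutations of the observations, so the Hewitt–Savage law makes this probability one. Finally, $\alpha$ can be taken arbitrarily close to $1-\kappa$. □

## 4. The theorem

Recall that $E(\psi)$ is the set of origins at which $T_n(s)\le\psi(n)$ eventually, and that $\kappa(\psi)$ is defined by (1.3).

**THEOREM.** *Let $X_1,X_2,\dots$ be independent and uniform on $\mathbb T$, and let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing and unbounded. If $\kappa(\psi)\le1$, then with probability one*

$$\dim(E(\psi)\cap I)=1-\kappa(\psi)$$

*for every arc $I$ of positive length. If $1<\kappa(\psi)\le\infty$, then with probability one every origin $s$ has $T_n(s)>\psi(n)$ for infinitely many $n$.*

PROOF. Combine Lemma 3.1 with Lemma 3.5, applied to the arcs with rational ends. □

REMARK 1. The range of integration in $J$ has a simple informal reading. Consider the excursions that exclude sets of origins of size about $1/N$. They begin when the sample size reaches $N$. They continue long afterwards, because an excursion on an arc of length $\tau$ excludes only about $\tau/\psi^2(n)$ of the circle. They stop when $\psi^2(n)$, which is of order $\log\log n$, reaches $N$. Thus $J(N)$ is the rate of exclusion at scale $1/N$, and the critical rate is 1, as in Dvoretzky's problem. The isolated observations behind the tests of James and Csáki are accounted for in Lemma 3.3(iv), and their rate tends to 0.

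Let $\log_p$ be the $p$th iterate of $\log^+x=\log\max(x,1)$, and put

$$\Phi(x)=2\log_2x+5\log_3x+2\sum_{p\ge4}\log_px,\qquad\Gamma(s)=\limsup_{n\to\infty}\,[T_n^2(s)-\Phi(n)].$$

For each $x$ the sum has only finitely many nonzero terms.

**COROLLARY 1.** *With probability one,*

$$\inf_{s\in\mathbb T}\Gamma(s)=\log\frac{16}\pi,$$

*and for every $\zeta>\log(16/\pi)$,*

$$\dim\{s:\Gamma(s)\le\zeta\}=1-\frac4{\sqrt\pi}e^{-\zeta/2}.$$

PROOF. Let $\ell(x)=\exp\sum_{p\ge1}\log_px$, the function behind Agnew's (1947) slowly divergent series. It is continuous, equals 1 on $[0,1]$, and satisfies $\ell(e^x)=e^x\ell(x)$ for $x\ge0$. Hence $\int_N^{e^N}dx/\ell(x)$ has derivative 0 in $N$ and equals 1 at $N=0$. Therefore

$$\int_N^{\exp\exp N}\frac{dx}{\ell(x)}=2.$$

For $\zeta>0$ let $\psi_\zeta=(\Phi+\zeta)^{1/2}$. Since $\log^+z\le z/2$, we have $\Phi(x)\sim2\log_2x$, and so

$$\frac{H(\psi_\zeta(x))}x\sim\frac2{\sqrt\pi}\,\frac{e^{-\zeta/2}}{\ell(x)}.$$

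Thus $\kappa(\psi_\zeta)=\lim J(N)=4\pi^{-1/2}e^{-\zeta/2}$, which equals 1 at $\zeta=\log(16/\pi)$. For $\zeta<\zeta'$,

$$E(\psi_\zeta)\subset\{\Gamma\le\zeta\}\subset E(\psi_{\zeta'}).$$

Apply the theorem to all rational $\zeta>0$ and use monotonicity. □

REMARK 2. Every term of $\Phi$ is needed. If the series is stopped at any finite $p$, Corollary 1 shows that the lim sup is $+\infty$ at all origins. If any one coefficient is increased, the lim sup is $-\infty$ on a set of dimension one.

We can now answer the question about weights.

**COROLLARY 2.** *With probability one there is a set $E^*$, of dimension one in every arc of positive length, such that the following hold for all $s\in E^*$ and all real functions $w$ on $[0,1]$.*

(i) *If $w$ satisfies* (1.2), *then $w$ obeys the functional law at $s$.*

(ii) $\limsup_n\|wG_n^s\|_\infty=\|wr\|_\infty$, *whether this is finite or not.*

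*Conversely, a weight that does not satisfy* (1.2) *obeys the functional law at no origin.*

PROOF. Take $E^*=E(\psi)$ with $\psi^2(x)=2\log_2x+6\log_3x$. Then $\int^\infty H(\psi(x))\,dx/x<\infty$, so $\kappa(\psi)=0$.

Extend functions on $[0,1]$ that vanish at both ends periodically. The map $f\mapsto f(s+\cdot)-f(s)$ is continuous, carries $K$ onto $K$, and carries $G_n^0$ to $G_n^s$. So on Finkelstein's event of probability one, $\{G_n^s\}$ is relatively compact with limit set $K$ for all $s$ at once.

Let $s\in E^*$. Then every $T_n(s)$ is finite, and

$$|G_n^s(t)|\le(1+o(1))\,r(t)\quad\text{uniformly in }t.\tag{4.1}$$

Also $|f|\le r$ for $f\in K$. Under (1.2), $w$ is bounded on interior intervals and $wr$ is small near the ends. So if $G_n^s\to f$ uniformly along a subsequence, then $wG_n^s\to wf$ uniformly along it. This proves (i).

As in James (1975), let $f_a\in K$ be linear on $[0,a]$ and on $[a,1]$, with $f_a(a)=r(a)$. Since each $f_a$ is a limit point of $\{G_n^s\}$, the lim sup in (ii) is at least $|w(a)|r(a)$ for all $0<a<1$. The reverse inequality follows from (4.1).

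Finally, if $w$ obeys the functional law at some origin, then $K_w$ is compact. Its boundedness shows that $wr$ is bounded. As $a\to0$ or 1, $wf_a\to0$ pointwise, and hence uniformly by compactness. Therefore $w(a)r(a)\to0$. □

For example, the weight $w=r^{-1}[\log(1/r^2)]^{-1/2}$ satisfies James's regularity conditions and (1.2), but not (1.1). Almost surely, $\{wG_n^s\}$ is unbounded for almost every $s$, and yet $w$ obeys the functional law on a set of origins of dimension one.

REMARK 3. When $\kappa(\psi)=1$ the theorem gives dimension zero, but it does not decide whether $E(\psi)$ is empty. Likewise, we have not determined whether the infimum in Corollary 1 is attained.
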